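# Minimax Rates for Transfer Learning with Unknown Hidden Layers: One Source Task Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on one task is routinely reused for another by keeping its hidden layers and replacing its output layer. Existing guarantees take the hidden layers as known, require as many source tasks as there are features, or assume that the features are non-degenerate. We remove all three assumptions for one-hidden layer ReLU networks with Gaussian source inputs and random output layers. For a worst-case unknown hidden layer, we determine the minimax target error up to logarithmic factors, jointly in the width, the dimension, the number of outputs and both sample sizes. The price of not knowing the hidden layer decays as $n_S^{-1/2}$ with one source output. It decays as $n_S^{-2/3}$ with any number of outputs from two up to half the width. We then treat random ReLU networks of any fixed depth with non-increasing widths. Polynomially many noisy samples from one scalar source task make the target sample complexity scale with the number of neurons instead of the number of weights.

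## 1 Introduction

A common way to learn from few labels is to borrow the hidden layers of a network trained on a data-rich *source* task and fit a new output layer on the *target* task. The source network usually has far fewer outputs than neurons. Its labels show only a few linear combinations of the features, and it is not clear that they say anything about the combinations the target will need.

Mousavi Kalan, Fabian, Avestimehr and Soltanolkotabi [1] began the minimax study of transfer for networks $x\mapsto V\varphi(Wx)$ with $\ell$ neurons and $k$ outputs. When the two tasks share $W$, they take $W$ to be known. When $W$ is unknown, they pass from prediction error to weight error through the smallest singular value of $V$, a step that needs $k\ge\ell$. The same condition, under the name *task diversity*, underlies much of the theory of representation learning. This leaves open the case met in practice:

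*Can a hidden layer be learned from a source with one output, or a few? How many source samples make it as good as known? What is lost through the lack of diversity? What happens in deeper networks?*

With a linear activation the source determines only $VW$, so diversity is needed. A ReLU neuron, however, leaves a kink in the source function, and a generic output layer does not erase it. We turn this observation into three results:

- matching upper and lower bounds for one hidden layer, with no separation or rank condition on $W$ (Theorem 1);
- a single-source guarantee at every fixed depth (Theorem 2);
- a bound showing that any one-hidden layer network that fits the source, however it was trained, approximately contains the true neurons (Proposition 1).

The results are statistical. We make no claim of computational efficiency.

**Related work.** Du et al. [2] and Tripuraneni et al. [3] prove transfer guarantees under task diversity, and Xu and Tewari [4] study when it holds. The guarantees in [5, 6] also use many source tasks. Damian et al. [7] transfer from a single task when both tasks are polynomials of a few shared directions and the expected source Hessian is non-degenerate on them. Risk-based measures of relatedness [8] are not designed to capture shared features.

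For one hidden layer, weight recovery is known under rank or separation conditions [9, 10]. The closest predecessor of Proposition 1 is due to Zhou, Ge and Jin [10]. They use test functions to obtain a cube-root relation between loss and neuron distance for separated teachers. Without separation, [11] learns the function but not the neurons.

For deep networks, Phuong and Lampert [12] prove qualitative identifiability results, and [13, 14, 15] extract weights from exact, chosen queries. Theorem 2 borrows an idea of Carlini, Jagielski and Mironov [14]: read partial weight vectors from gradient jumps and merge them on their overlaps. We prove that this succeeds, with polynomial stability, from noisy random samples.

Our test functions are ridgelets [16], the selection step is Barron's complexity regularization [17], and the positive random features in Section 5.1 appear in [18]. To our knowledge, neither the rates of Theorem 1 nor the guarantee of Theorem 2 was previously known.

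## 2 Problem Setup

### 2.1 Transfer Learning Models

We observe $n_S\ge1$ source samples and $n_T\ge1$ target samples,
$$y_S=f_S(x_S)+\xi_S,\qquad y_T=f_T(x_T)+\xi_T,$$
with independent $\mathcal N(0,\sigma^2)$ noise in every output. The signals below have size of order one, and we assume $\sigma\ge1$. For smaller noise, the upper bounds hold with $\sigma$ replaced by $1$.

The source inputs are $\mathcal N(0,I_d)$; a known covariance can be absorbed into the first layer. The target inputs follow any law $Q$ with $\mathbb E e^{u\cdot x_T}\le e^{\|u\|^2/2}$ for all $u$. This law is unknown and may be singular with respect to the source law. For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm and $\|\cdot\|_Q$ is the $L^2(Q)$ norm. We write $\varphi(z)=\max(z,0)$.

**One-hidden layer model.** Here
$$f_S(x)=V_S\varphi(Wx),\qquad f_T(x)=V_T\varphi(Wx).$$
The matrix $W\in\mathbb R^{\ell\times d}$ has unit rows $w_1,\dots,w_\ell$ and is otherwise arbitrary. The matrices $V_S,V_T\in\mathbb R^{k\times\ell}$ have independent $\mathcal N(0,1/(k\ell))$ entries. All three are unknown.

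Some genericity of $V_S$ is unavoidable, since two equal neurons with opposite output weights are invisible. Averaging over the target output layer follows [2].

**Deep model.** Let $d=\ell_0\ge\ell_1\ge\dots\ge\ell_L$, let $h_0(x)=x$, and let $h_j(x)=\varphi(W_jh_{j-1}(x))$ with $W_j\in\mathbb R^{\ell_j\times\ell_{j-1}}$. The source has one output and the target has $k$:
$$f_S(x)=v\cdot h_L(x),\qquad f_T(x)=V_Th_L(x).$$
The entries of $W_j$, $v$ and $V_T$ are unknown independent centered Gaussians, with variances $1/\ell_{j-1}$, $1/\ell_L$ and $1/(k\ell_L)$ respectively.

### 2.2 Minimax Framework for Transfer Learning

In the one-hidden layer model, the minimax risk in excess of the noise floor $k\sigma^2$ is
$$\mathcal R_T:=\inf_{\widehat f}\ \sup_{W,Q}\ \mathbb E\|\widehat f-f_T\|_Q^2 .$$
The expectation is over the output layers and both samples. As in [1], we relate prediction error to a distance between weights.

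**Definition 1** (Feature distance). For a matrix $\widehat W$ with any number of unit rows $\widehat w_j$, let
$$\rho^2(W,\widehat W):=\frac1\ell\sum_{i=1}^\ell\min_{j,\pm}\|w_i\pm\widehat w_j\|^2 .$$

If $W'\in\mathbb R^{\ell\times d}$ is independent of $V_T$, then
$$\mathbb E_{V_T}\|V_T\varphi(Wx)-V_T\varphi(W'x)\|_Q^2\le\frac1\ell\sum_i\|w_i-w_i'\|^2. \tag{2.1}$$
So $\rho^2$ bounds the approximation error of a new output layer placed on the neurons $\pm\widehat w_j$. The next result controls $\rho$ by the source error. It replaces the singular value bound of [1, Proposition 1] when $k<\ell$.

**Proposition 1.** Let $0<\eta\le1/2$, $R\ge1$ and $s=\min(k,4)$. For every $W$ there is a function $\Gamma(V_S)$ with
$$\mathbb E\,\Gamma\le C\,\eta^{s/(s+2)}\log^2(\ell R/\eta)$$
and the following property. Every network $\widehat f=\sum_j\widehat v_j\varphi(\widehat w_j\cdot x)$ of any width, with unit $\widehat w_j$, $\sum_j\|\widehat v_j\|\le R$ and $\|\widehat f-f_S\|^2\le\eta$, satisfies $\rho^2(W,\widehat W)\le\Gamma$.

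For $k=1$ and the fixed layer $V_S=\ell^{-1/2}(1,\dots,1)$, the same holds with $s=4$.

Up to scaling, the last case is the network used in the simulations of [1].

## 3 Main Results

**Definition 2** (Single-task errors). Let
$$\varepsilon_S:=\frac{\sigma^2\ell d}{n_S},\qquad \varepsilon_T:=\min\Big\{1,\frac{\sigma^2\ell d}{n_T}\Big\}.$$
These are the errors that parameter counting predicts when each task is learned from its own sample.

**Theorem 1.** Consider the one-hidden layer model with $k\le\min(d,\ell/2)$ and $\ell\le e^{d/32}$. Let $n=n_S+n_T+\ell+d$. For absolute constants $c,C>0$,
$$\frac{c}{\log^5 n}\Big(\min\Big\{1,\frac{\sigma^2k\ell}{n_T}\Big\}+B\Big)\le\mathcal R_T\le C\log^7 n\,\Big(\min\Big\{1,\frac{\sigma^2k\ell}{n_T}\Big\}+B\Big),$$
where
$$B:=\begin{cases}
\varepsilon_T, & \text{if }\varepsilon_S\ge\varepsilon_T^{3/2},\\[2pt]
\varepsilon_S^{1/2}\varepsilon_T^{1/4}, & \text{if }\varepsilon_S<\varepsilon_T^{3/2}\text{ and }k=1,\\[2pt]
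\varepsilon_S^{2/3}, & \text{if }\varepsilon_S<\varepsilon_T^{3/2}\text{ and }k\ge2.
\end{cases}$$
The lower bound already holds for $Q=\mathcal N(0,I_d)$.

The term $\sigma^2k\ell/n_T$ is the cost found in [1] for a known hidden layer and dissimilar output layers. Thus $B$ is the price of not knowing the hidden layer.

- **Scarce source data** ($\varepsilon_S\ge\varepsilon_T^{3/2}$). The source does not improve the rate. When $n_T\ge\sigma^2\ell d$, it starts to help only at $n_S\approx n_T^{3/2}/\sqrt{\sigma^2\ell d}$.

- **One source output.** Up to logarithms, error $\epsilon$ is reached with $n_T\approx\sigma^2\ell/\epsilon$ target samples, whatever the dimension. When this is below $\sigma^2\ell d$, a source sample of size $\sigma^2\ell d/\epsilon^2$ is necessary and sufficient.

- **Two or more source outputs.** The requirement drops to $n_S\approx\sigma^2\ell d/\epsilon^{3/2}$. More outputs do not improve this exponent while $k\le\ell/2$. With full diversity the known rates are of order $1/n_S$ [2]. So the lack of diversity changes the exponent, but it does not prevent transfer.

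The exponents have a simple origin. Moving a neuron by $\delta$ changes its output by about $\delta^2$ in squared norm. If more than $k$ neurons lie within distance $\delta$ of each other, these first-order changes can cancel in the source, leaving only $\delta^3$. They do not cancel in the target. With one output, neurons whose source weight happens to be small cause a larger error still.

Proposition 1 adds that ordinary pre-training attains the exponent $2/3$ when $k\ge4$. It suffices to fit the source to error about $\varepsilon_S$ with a network of width $O(\ell)$ and polynomially bounded weights.

**Theorem 2.** For every depth $L$ there is a constant $C_L$ with the following property. Consider the deep model with $k\le d$, and let $n=d+n_T$ and $N=\ell_1+\dots+\ell_L$. If $\ell_L\ge C_L\log n$ and $n_S\ge\sigma^2n^{C_L}$, then some estimator satisfies
$$\mathbb E\|\widehat f-f_T\|_Q^2\le C_L\,\frac{\sigma^2(N+k\ell_L)\log^3n}{n_T}.$$
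The expectation includes the weights.

Suppose that all widths equal $d$ and $k=1$. The network then has about $Ld^2$ weights, yet the target needs only $\widetilde O(\sigma^2d/\epsilon)$ samples. This is the usual cost of linear regression on the true last hidden layer. Unlike Theorem 1, this result is average-case in the hidden weights, and we do not determine the best exponent in $n_S$.

## 4 Proof outline and proofs of Theorems 1 and 2

Both estimators use the source sample to produce a list of candidates and the target sample to choose among them. Wrong candidates are harmless, because only the logarithm of the list size enters the risk. The four lemmas below are proved in the appendix. For the upper bounds we may assume that $n$ exceeds any fixed constant.

**Lemma 1** (Selection). Suppose we observe $m$ samples $y=f(x)+\xi$, where $x\sim Q$ and $\xi\sim\mathcal N(0,\sigma^2I_k)$. Let $\pi$ be a probability distribution on a finite set of functions, and let $H>0$. Some estimator, depending only on the data, $\pi$, $\sigma$ and $H$, satisfies
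$$\mathbb E\|\widehat f-f\|_Q^2\le C\min_g\Big\{\|g-f\|_Q^2+\frac{\sigma^2+H^2}{m}\log\frac1{\pi(g)}\Big\}+Cm\,\mathbb E\big[\|f(x)\|^2\mathbf 1\{\|f(x)\|>H\}\big].$$

In the one-hidden layer model, $\|f(x)\|$ is distributed as $(\chi^2_k/k)^{1/2}$ times $\|\varphi(Wx)\|/\sqrt\ell$. Both factors are sub-Gaussian with absolute constants, the second by Jensen's inequality. Hence for $H=C\log n$ and either task,
$$\mathbb E\big[\|f(x)\|^2\mathbf 1\{\|f(x)\|>H\}\big]\le n^{-20}, \tag{4.1}$$
where the expectation includes the output layer.

**Lemma 2** (Candidate neurons). From the source sample one can construct a nonempty set $\mathcal L$ of at most $n^2$ unit vectors such that, for all $W$, $i$ and $t>0$,
$$\mathbb P\{\operatorname{dist}(w_i,\mathcal L)>t\}\le\Big(\frac{C\varepsilon_S\log^6n}{t^3}\Big)^{k/2}+n^{-2}.$$

**Upper bound in Theorem 1.** The zero estimator has risk at most one, so assume $\sigma^2k\ell\le n_T$. Let $\mathcal U$ be an $n^{-2}$-net of the unit sphere with $\log|\mathcal U|\le Cd\log n$.

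Define a distribution $\pi$ on networks $V'\varphi(W'x)$ as follows. The rows of $W'$ are independent, each drawn from the equal mixture of the uniform laws on $\mathcal L$ and on $\mathcal U$. The entries of $V'$ are independent and uniform on the multiples of $n^{-4}$ in $[-n,n]$.

Put $\delta_i=\operatorname{dist}(w_i,\mathcal L)\le2$. Let $w_i'$ be the nearest point of $\mathcal L$ if $\delta_i^2\le4\varepsilon_T$, and the nearest point of $\mathcal U$ otherwise. Let $V'$ be the rounding of $V_T$ to the grid. The resulting network $g$ satisfies
$$\log\frac1{\pi(g)}\le C\log n\,\big(k\ell+d\,\#\{i:\delta_i^2>4\varepsilon_T\}\big).$$
The count is zero when $\varepsilon_T=1$. Otherwise $\sigma^2d/n_T=\varepsilon_T/\ell$. So Lemma 1, (2.1) and (4.1) give
$$\mathbb E\|\widehat f-f_T\|_Q^2\le C\log^3n\,\Big(\frac{\sigma^2k\ell}{n_T}+\frac1\ell\sum_i\mathbb E\min\{\delta_i^2,4\varepsilon_T\}\Big).$$

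With $a=C\varepsilon_S\log^6n$, Lemma 2 gives
$$\mathbb E\min\{\delta_i^2,4\varepsilon_T\}\le\int_0^{2\sqrt{\varepsilon_T}}2t\min\{1,(a/t^3)^{k/2}\}\,dt+4n^{-2}.$$
The integral is always at most $4\varepsilon_T$. It is at most $6a^{1/2}\varepsilon_T^{1/4}$ when $k=1$, and at most $3a^{2/3}$ when $k\ge2$. This proves the upper bound.

**Lemma 3** (Hard instances). Under the assumptions of Theorem 1, there are absolute constants $c,c_0\in(0,1)$ and a number $\mu\in[c(\log\ell)^{-3/2},1]$ such that the following hold, already for $Q=\mathcal N(0,I_d)$.

1. $\mathcal R_T\ge c\mu\min\{1,\sigma^2k\ell/n_T\}$.
2. Let $0<\delta\le c_0\mu$ and $0<\tau\le1$ satisfy $\delta^2\le\varepsilon_T$ and $\tau^2\delta^3\le\varepsilon_S$. If $\tau=1$ or $k=1$, then $\mathcal R_T\ge c\mu\tau\delta^2$.

**Lower bound in Theorem 1.** Taking $\tau=1$ and $\delta=c_0\mu\min\{\varepsilon_T^{1/2},\varepsilon_S^{1/3}\}$ gives $\mathcal R_T\ge c\mu^3B$ in the first and third regimes. In the second regime, take $\delta=c_0\mu\varepsilon_T^{1/2}$ and $\tau=\varepsilon_S^{1/2}\varepsilon_T^{-3/4}$ to get the same bound. Part 1 supplies the remaining term. ∎

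**Lemma 4** (Candidate deep networks). In the setting of Theorem 2, suppose $\sigma^2\le n$. From the source sample one can construct a list of at most $n^{CN}$ tuples $(W_1',\dots,W_L')$, where $C$ depends only on $L$. With probability at least $1-n^{-3}$, all $\|W_j\|_{\rm op}\le3$ and some tuple satisfies $\max_j\|W_j'-W_j\|_F\le n^{-3}$.

**Proof of Theorem 2.** If $\sigma^2>n$, use the zero estimator. Otherwise, note that the ratio of $\|h_j(x)\|/\sqrt{\ell_j}$ to $\|h_{j-1}(x)\|/\sqrt{\ell_{j-1}}$ is at most a $(\chi^2_{\ell_j}/\ell_j)^{1/2}$ variable. Since $\ell_j\ge C_L\log n$, the bound (4.1) holds for the deep target as well.

Apply Lemma 1 with $\pi$ uniform on the product of the list and the grid of output layers used above. Then $\log(1/\pi)\le C(N+k\ell_L)\log n$. On the event of Lemma 4, one tuple has $\|h_L'(x)-h_L(x)\|\le Cn^{-3}\|x\|$, so the approximation error is $O(1/n)$. Off that event, compare with the zero output layer. By Cauchy–Schwarz this contributes $O(n^{-3/2})$. ∎

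## References

[1] S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr, M. Soltanolkotabi. Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. NeurIPS, 2020.

[2] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.

[3] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS, 2020.

[4] Z. Xu, A. Tewari. Representation learning beyond linear prediction functions. NeurIPS, 2021.

[5] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[6] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. ICML, 2024.

[7] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

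[8] S. Hanneke, S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[9] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

[10] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

[11] S. Chen, Z. Dou, S. Goel, A. Klivans, R. Meka. Learning narrow one-hidden-layer ReLU networks. COLT, 2023.

[12] M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.

[13] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

[14] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[15] A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.

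[16] E. Candès. Harmonic analysis of neural networks. Applied and Computational Harmonic Analysis, 1999.

[17] A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

[18] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[19] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## 5 Appendix

We use the arc-cosine kernels [19]. For unit vectors with $u\cdot u'=t$ and a standard Gaussian $x$,
$$\kappa_0(t):=\mathbb P(u\cdot x>0,\ u'\cdot x>0)=\frac14+\frac{\arcsin t}{2\pi},\qquad \kappa_1(t):=\mathbb E\,\varphi(u\cdot x)\varphi(u'\cdot x)=\frac1{2\pi}+\int_0^t\kappa_0 .$$
All their Taylor coefficients are nonnegative. The coefficient of $t^{2j+1}$ in $\kappa_0$ is of order $(j+1)^{-3/2}$, and that of $t^{2j}$ in $\kappa_1$ is of order $(j+1)^{-5/2}$. Every power $(u\cdot u')^j$ is a positive semidefinite kernel. We also use the Chernoff bound
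$$\mathbb P(\|X\|\le t)\le(et^2)^{k/2}\qquad\text{for }X\sim\mathcal N(0,I_k/k). \tag{5.1}$$

### 5.1 From Source Error to Feature Distance (Proof of Proposition 1)

For $\lambda\ge1$ and a $d\times d$ matrix $Z$ of independent standard Gaussians, put $\phi_w=\exp(\sqrt\lambda\,w^\top Zw-\lambda)$. Then
$$\mathbb E_Z\,\phi_w\phi_{w'}=e^{-\lambda(1-(w\cdot w')^2)}.$$
Let $v_i$ be the columns of $V_S$, and define
$$F=\sum_iv_i\phi_{w_i},\qquad \widehat F=\sum_j\widehat v_j\phi_{\widehat w_j},\qquad q_\lambda=\mathbb E_Z\|F-\widehat F\|^2.$$

The coefficient of $t^{2j}$ in $\int_1^\infty\lambda^{-5/2}e^{-\lambda(1-t^2)}d\lambda$ is $O((j+1)^{-5/2})$. So $C\kappa_1$ minus this kernel is positive semidefinite, and
$$\int_1^\infty\lambda^{-5/2}q_\lambda\,d\lambda\le C\|\widehat f-f_S\|^2\le C\eta. \tag{5.2}$$

Let $S=(\ell^{-1}\sum_i\phi_{w_i}^2)^{1/2}$, $X=F/S$ and $\widehat X=\widehat F/S$. For each fixed $Z$, we have $X\sim\mathcal N(0,I_k/k)$ over the draw of $V_S$. Let $\mathbb P_i$ be the law of $Z$ reweighted by the density $\phi_{w_i}^2$. Then
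$$q_\lambda=\frac1\ell\sum_i\mathbb E_i\|X-\widehat X\|^2 .$$

Put $\delta_i=\min_{j,\pm}\|w_i\pm\widehat w_j\|$. Since $S\ge\phi_{w_i}/\sqrt\ell$ and $1-(w_i\cdot\widehat w_j)^2\ge\delta_i^2/2$, we have
$$\mathbb E_i\|\widehat X\|\le\sqrt\ell\,R\,e^{-\lambda\delta_i^2/2}.$$
For any $t>0$, the triangle inequality and Markov's inequality give
$$1\le\mathbb P_i(\|X\|\le2t)+t^{-2}\,\mathbb E_i\|X-\widehat X\|^2+t^{-1}\,\mathbb E_i\|\widehat X\| .$$

Let $\Lambda=2\log(2\sqrt\ell R/\eta)>2$. If $t\ge\eta$ and $\delta_i^2\ge\Lambda/\lambda$, the last term is at most $1/2$. Hence the fraction $p_\lambda$ of indices with $\delta_i^2\ge\Lambda/\lambda$ satisfies
$$p_\lambda\le2\gamma_\lambda+2q_\lambda/t^2,\qquad\text{where }\gamma_\lambda:=\frac1\ell\sum_i\mathbb P_i(\|X\|\le2t).$$
The quantity $\gamma_\lambda$ does not depend on $\widehat f$. By (5.1), $\mathbb E\gamma_\lambda\le\min\{1,(4et^2)^{s/2}\}$.

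Choose $t^2=\epsilon\sqrt\lambda$ with $\epsilon=\eta^{2/(s+2)}$, so that $t\ge\eta$. Using $\delta_i^2\le2$ and (5.2),
$$\rho^2=\Lambda\int_1^\infty p_\lambda\lambda^{-2}d\lambda\le2\Lambda\int_1^\infty\gamma_\lambda\lambda^{-2}d\lambda+\frac{C\Lambda\eta}{\epsilon}=:\Gamma.$$
Split the last integral at $\lambda=\epsilon^{-2}$. Since $s\le4$, its expectation is at most $C\epsilon^{s/2}\log(e/\epsilon)$. Both $\epsilon^{s/2}$ and $\eta/\epsilon$ equal $\eta^{s/(s+2)}$, which proves the bound.

For the all-ones layer, positivity of $\phi$ gives $X\ge1$. So $\gamma_\lambda\le\min\{1,(2t)^4\}$, and the same argument applies with $s=4$. ∎

### 5.2 Selecting from a Finite Family (Proof of Lemma 1)

Project the values of $f$ and of every candidate onto the ball of radius $H$. This does not increase $\|g-f\|_Q$. It changes the sample with probability at most $m\,\mathbb P(\|f(x)\|>H)$, and the loss between projected functions is at most $4H^2$. The last term of the lemma pays for this event and for the change in $f$. So we may assume that all functions are bounded by $H$.

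Let $\beta=1/(8(\sigma^2+H^2))$ and $\Delta_g=\|y-g(x)\|^2-\|y-f(x)\|^2$. Then
$$\mathbb E[e^{-\beta\Delta_g}\mid x]\le\exp\big(-\tfrac34\beta\|g(x)-f(x)\|^2\big).$$
Since $e^{-u}\le1-2u/3$ on $[0,3/8]$, it follows that $\mathbb Ee^{-\beta\Delta_g}\le\exp(-\beta\|g-f\|_Q^2/2)$.

Let $\widehat f$ minimize $\Psi(g)=\beta\sum_{i\le m}\Delta_g^{(i)}+\log(1/\pi(g))$. This is penalized least squares and does not require knowing $f$. Summing over candidates gives
$$\mathbb E\exp\big(m\beta\|\widehat f-f\|_Q^2/2-\Psi(\widehat f)\big)\le1.$$
By Jensen's inequality, for every $g$,
$$\frac{m\beta}2\,\mathbb E\|\widehat f-f\|_Q^2\le\mathbb E\Psi(g)=m\beta\|g-f\|_Q^2+\log\frac1{\pi(g)}.\qquad∎$$

### 5.3 Scanning for Kinks (Proof of Lemma 2)

**Test functions.** For $\omega\ge1$ let
$$\psi_\omega(z)=\omega^{-1/2}\int_\omega^{2\omega}\cos(tz)\,dt .$$
For a standard Gaussian $z$, and unit vectors $u,u'$ at angle $\theta$, three properties hold.

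(a) $|\psi_\omega|\le\sqrt\omega$ and $\mathbb E\psi_\omega(z)^2\le2$. The second bound holds because $\int\psi_\omega^2=\pi$ by Plancherel's theorem.

(b) $|\mathbb E\,\varphi(z)\psi_\omega(z)|\ge c\omega^{-3/2}$ for $\omega\ge\omega_0$, an absolute constant. Indeed, integration by parts gives $\int_0^\infty ze^{-z^2/2}\cos(tz)\,dz=-t^{-2}+O(t^{-3})$.

(c) $|\mathbb E\,\psi_\omega(u\cdot x)\psi_\omega(u'\cdot x)|\le\omega e^{-\omega^2\sin^2\theta/2}$. Indeed, $\mathbb E\cos(tu\cdot x)\cos(t'u'\cdot x)$ is the average of the two numbers $e^{-\|tu\pm t'u'\|^2/2}$.

**The scan.** Let $\omega$ range over the powers of two in $[\omega_0,(n_S/d)^{1/3}]$, and let $u$ range over the net $\mathcal U$. Put
$$T_\omega(u)=\mathbb E_x\,f_S(x)\psi_\omega(u\cdot x),\qquad \widehat T_\omega(u)=\frac1{n_S}\sum_jy_S^{(j)}\psi_\omega(u\cdot x_S^{(j)}).$$

By (4.1), with probability $1-n^{-3}$, projecting $f_S$ to radius $H$ changes no sample and changes $f_S$ by at most $n^{-2}$ in norm. For the projected data and a unit vector $e\in\mathbb R^k$, property (a) gives
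$$\mathbb E|(e\cdot y)\,\psi_\omega(u\cdot x)|^q\le q!\,(C\sigma H)^q\,\omega^{(q-2)/2}\qquad(q\ge2).$$
Bernstein's inequality therefore bounds the deviation of the sample mean by $C\sigma H(\sqrt{t/n_S}+\sqrt\omega\,t/n_S)$, with probability $1-2e^{-t}$.

Take $t=Cd\log n$ and a union bound over $\omega$, $u$ and a $1/2$-net of vectors $e$, using $k\le d$. With probability at least $1-n^{-2}$ we obtain $\|f_S\|\le2H$ and
$$\max_{\omega,u}\|\widehat T_\omega(u)-T_\omega(u)\|\le\lambda:=C\sigma\sqrt{d/n_S}\,\log^2n. \tag{5.3}$$

For each $\omega$, choose a maximal subset of $\{u:\|\widehat T_\omega(u)\|\ge2\lambda\}$ in which all pairs satisfy $\sin^2\theta\ge6\omega^{-2}\log n$. Let $\mathcal L$ consist of the chosen vectors, their negatives, and one arbitrary unit vector. If this gives more than $n^2$ vectors, keep only one.

**The list is short.** Work on the event above, and suppose that $n+1$ vectors are chosen at one scale. By (a) and (c), the Gram matrix of their test functions has norm at most $3$. Each of them has $\|T_\omega(u)\|\ge\lambda$, so Bessel's inequality gives
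$$(n+1)\lambda^2\le3\|f_S\|^2\le12H^2.$$
This is false when the constant in $\lambda$ is large. There are at most $\log_2n$ scales, so nothing is discarded.

**The list finds each neuron.** Fix $u_i\in\mathcal U$ within $n^{-2}$ of $w_i$. The vector $T_\omega(u_i)$ is a linear combination of the independent columns of $V_S$. By (a) and (b), the $i$th column has a coefficient of magnitude at least $c\omega^{-3/2}$. Hence $T_\omega(u_i)$ is an isotropic Gaussian with coordinate variance at least $c\omega^{-3}/(k\ell)$, wherever the other neurons lie. By (5.1),
$$\mathbb P\{\|T_\omega(u_i)\|<3\lambda\}\le(C\varepsilon_S\omega^3\log^4n)^{k/2}.$$
If $\|T_\omega(u_i)\|\ge3\lambda$ and the event above holds, maximality gives $\operatorname{dist}(w_i,\mathcal L)\le4\sqrt{\log n}/\omega$.

The lemma is trivial for $t\ge2$. Given $t<2$, let $\omega$ be the least power of two above $4\sqrt{\log n}/t$. It exceeds $\omega_0$ because $n$ is large. If it also exceeds $(n_S/d)^{1/3}$, the bound claimed in the lemma exceeds one. Otherwise the last two estimates prove it. ∎

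### 5.4 Lower Bounds for the Minimax Risk (Proof of Lemma 3)

Split $x=(x^{(1)},x^{(2)})$, where $x^{(2)}$ has $p=\lfloor d/2\rfloor$ coordinates. Since $\ell\le e^{d/32}$, Hoeffding's inequality for random sign vectors provides unit vectors $u_1,\dots,u_\ell$ in the first block with $|u_i\cdot u_{i'}|\le1/2$ for $i\ne i'$.

For $j\ge\log_2(2\ell)$, diagonal dominance gives $[(u_i\cdot u_{i'})^j]\succeq I/2$. Summing the Taylor series of the two kernels gives
$$[\kappa_0(u_i\cdot u_{i'})]\succeq\mu I,\qquad[\kappa_1(u_i\cdot u_{i'})]\succeq\mu I,\qquad\mu:=c(\log\ell)^{-3/2}. \tag{5.4}$$

**Part 1.** Take $w_i=u_i$. Project an estimator onto the span of these neurons, and call the coefficient matrix $\widehat V$. By (5.4), its loss is at least $\mu\|\widehat V-V_T\|_F^2$.

Given the data and all other entries, an entry in column $i$ of $V_T$ has posterior variance
$$\Big(k\ell+\sigma^{-2}\sum_j\varphi(u_i\cdot x_T^{(j)})^2\Big)^{-1}.$$
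Its mean is at least $(k\ell+n_T/\sigma^2)^{-1}$. Summing over the $k\ell$ entries proves part 1.

**Linearizing a neuron.** For a unit vector $u$ and $g\perp u$, let $w(g)=(u+g)/\|u+g\|$. Define $R_g$ by
$$\varphi(w(g)\cdot x)=\varphi(u\cdot x)+\mathbf 1\{u\cdot x>0\}\,g\cdot x+R_g(x).$$
Then $R_0=0$, and we claim that
$$\|R_g-R_{g'}\|^2\le C(\|g\|+\|g'\|)\,\|g-g'\|^2. \tag{5.5}$$

The derivative of $R_g$ in a unit direction $e\perp u$ is
$$\mathbf 1\{w\cdot x>0\}\,\dot w\cdot x-\mathbf 1\{u\cdot x>0\}\,e\cdot x,\qquad \dot w=\frac{(I-ww^\top)e}{\|u+g\|}.$$
Here $\|\dot w-e\|\le2\min\{1,\|g\|\}$. The two indicators differ on a double wedge of angle at most $\|g\|$. By polar coordinates, the Gaussian integral of $(e\cdot x)^2$ over this wedge is at most $\|g\|$. So the derivative has squared norm at most $C\|g\|$. Integrating from $g'$ to $g$ gives (5.5).

**The prior.** Form $M=\lfloor\ell/(2k)\rfloor\ge\ell/(4k)$ clusters of $2k$ neurons, and fix the remaining neurons arbitrarily. Cluster $m$ has center $u=u_m$ and rows $w(\delta g_i)$. The $g_i$ are independent $\mathcal N(0,I_p/p)$ vectors in the second block. The minimax risk is at least the Bayes risk under this prior.

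For a function $f$, write its orthogonal projection onto functions of the form
$$\sum_{m\le M}\mathbf 1\{u_m\cdot x>0\}\,\Theta_mx^{(2)},\qquad\Theta_m\in\mathbb R^{k\times p},$$
with coefficients $\Theta_m(f)$. These are linear in $f$, and (5.4) gives
$$\mu\sum_m\|\Theta_m(f)\|_F^2\le\|f\|^2. \tag{5.6}$$
It therefore suffices to treat one cluster at a time.

Fix a cluster $m$. Let $G\in\mathbb R^{2k\times p}$ have rows $g_i$. Let $A,A'\in\mathbb R^{k\times2k}$ be the corresponding blocks of $V_S,V_T$, with columns $A_i,A_i'$. Let the columns of $U\in\mathbb R^{2k\times k}$ be an orthonormal basis of $\ker A$, and write
$$G=\bar G+UZ,\qquad Z=U^\top G.$$

Give the learner side information $\mathcal S$ consisting of $V_S$, $V_T$, $\bar G$ and all other clusters. Given $\mathcal S$, the entries of $Z$ are independent $\mathcal N(0,1/p)$ variables.

If $\tau=1$, let $\mathcal E$ be the sure event. If $\tau<1$, so that $k=1$, let $\mathcal E=\{|A_1|\le\tau/\sqrt\ell\}$. In both cases $\mathbb P(\mathcal E)\ge\tau/3$. Expectations and information quantities below are conditional on $\mathcal E$.

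**Information in the samples.** For any functions $f_S^0,f_T^0$ determined by $\mathcal S$,
$$I:=I(Z;\text{data}\mid\mathcal S)\le\frac{n_S}{2\sigma^2}\mathbb E\|f_S-f_S^0\|^2+\frac{n_T}{2\sigma^2}\mathbb E\|f_T-f_T^0\|^2 .$$
Since $AG=A\bar G$, the only unknown part of $f_S$ is $\sum_iA_iR_{\delta g_i}$.

- If $\tau=1$, obtain $f_S^0$ by deleting this part. The $A_i$ are independent and centered, so (5.5) gives $\mathbb E\|f_S-f_S^0\|^2\le Ck\delta^3/\ell$.

- If $\tau<1$, obtain $f_S^0$ by replacing each $g_i$ by the row $\bar g_i$ of $\bar G$. Here $U=(A_2,-A_1)^\top/\|A\|$, so $|A_i|\,\|g_i-\bar g_i\|\le|A_1|\,\|Z\|$ for $i=1,2$. Then (5.5) gives $\mathbb E\|f_S-f_S^0\|^2\le C\tau^2\delta^3/\ell$.

Obtain $f_T^0$ by moving the neurons of the cluster to its center. This gives $\mathbb E\|f_T-f_T^0\|^2\le2k\delta^2/\ell$. Altogether,
$$I\le Ckd\Big(\frac{\tau^2\delta^3}{\varepsilon_S}+\frac{\delta^2}{\varepsilon_T}\Big)\le Ckp .$$

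**Remaining uncertainty.** Let $P=A'U$ and $X=PZ$. The $k\times k$ matrix $P$ has independent $\mathcal N(0,1/(k\ell))$ entries. So $\det(k\ell\,PP^\top)$ is a product of $\chi^2_1,\dots,\chi^2_k$ variables. By concavity, $\mathbb E\log(\chi_j^2/j)\ge\mathbb E\log\chi_1^2>-\log4$. Hence
$$k^{-1}\,\mathbb E\log\det(PP^\top)\ge-\log(4e\ell).$$

The differential entropy of $X$ given $\mathcal S$ and the data is
$$\frac{kp}2\log\frac{2\pi e}p+\frac p2\,\mathbb E\log\det(PP^\top)-I.$$
Gaussians maximize entropy at a given second moment. Therefore every estimator $\widehat X$ based on $\mathcal S$ and the data satisfies
$$\mathbb E\|\widehat X-X\|_F^2\ge k\exp\Big(\frac1k\mathbb E\log\det(PP^\top)-\frac{2I}{kp}\Big)\ge\frac{ck}\ell .$$

Up to a term determined by $\mathcal S$,
$$\Theta_m(f_T)=\delta X+\Theta_m\Big(\sum_iA_i'R_{\delta g_i}\Big).$$
By (5.5) and (5.6), the last term has second moment at most $Ck\delta^3/(\ell\mu)$. For $\delta\le c_0\mu$ with $c_0$ small, the triangle inequality gives
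$$\mathbb E\|\Theta_m(\widehat f-f_T)\|_F^2\ge ck\delta^2/\ell.$$
Multiply by $\mathbb P(\mathcal E)$, sum over the $M$ clusters, and apply (5.6). ∎

### 5.5 Reconstructing a Deep Network (Proof of Lemma 4)

We show that all hidden weights can be decoded from the source sample together with a hint of $O(\log n)$ bits per neuron. The list is obtained by trying all hints.

Constants $c,C$ now depend on $L$. We will fix a small constant $\tau$, then a large integer $K$, and finally $C_L$. Put $r=n^K$. Exponents written $O(1)$ may depend on $L$ and $K$, but not on $C_L$. With these choices, each of the boundedly many claims below fails with probability at most $n^{-4}$.

Let $w_{ji}$ be row $i$ of $W_j$, and let $g_{ji}(x)=w_{ji}\cdot h_{j-1}(x)$. Let $S_j(x)=\{i:g_{ji}(x)>0\}$, with $S_0=[d]$, and let $D_j(x)$ be the projection onto these coordinates. Put
$$J_j=D_jW_j\cdots D_1W_1,\qquad\beta_j=W_{j+1}^\top D_{j+1}\cdots W_L^\top D_Lv,$$
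with $J_0=I$ and $\beta_L=v$. Away from the kinks, for every $j$,
$$\nabla f_S=J_{j-1}^\top W_j^\top D_j\beta_j. \tag{5.7}$$

We use Sudakov minoration in two forms [20]. Suppose $t_1,\dots,t_m\in\mathbb R^q$ have mutual distances at least $\alpha$.

- For a standard Gaussian $z$, we have $\mathbb E\max_a t_a\cdot z\ge c\alpha\sqrt{\log m}$.
- For a vector $z$ of independent random signs and $t_a\in[-1,1]^q$, we have $\mathbb E\max_at_a\cdot z\ge c\min\{\alpha\sqrt{\log m},\alpha^2\}$.

Assume also $\|t_a\|\le C\alpha$ in the first case, and $\log m\le q\le C\alpha^2$ in the second. Gaussian concentration and the bounded differences inequality then give, respectively,
$$\mathbb P\big\{\max_at_a\cdot z\ge c\alpha\sqrt{\log m}\big\}\ge1-m^{-c}. \tag{5.8}$$

**Step 1: probes.** The learner draws independent standard Gaussian vectors $x_1,\dots,x_r,z_1,\dots,z_r$. The *probes* are the points
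$$x_s\cos\theta+z_t\sin\theta,\qquad s,t\le r,\quad\theta\in\{0,\tau/r^3,2\tau/r^3,\dots,\tau\}.$$
Each probe is a standard Gaussian vector. The probes with a given $s$ form the *star* with center $x_s$. Two probes with the same $s,t$ and adjacent values of $\theta$ form an *edge*. A neuron *flips* on an edge if it is active at exactly one endpoint.

Since $d\ge C_L\log n$, the inner products among the vectors $x_s/\sqrt d$ and $z_t/\sqrt d$ are within $0.01$ of those of an orthonormal family. We claim that for all layers $j$, all probes $x,x'$ and all $\lambda\in\{0,1/n,2/n,\dots,n\}$,
$$c\,\frac{\|x-\lambda x'\|}{\sqrt d}\le\frac{\|h_j(x)-\lambda h_j(x')\|}{\sqrt{\ell_j}}\le C\,\frac{\|x-\lambda x'\|}{\sqrt d}. \tag{5.9}$$

Proceed layer by layer, using $\lambda h_j(x')=h_j(\lambda x')$. The upper bound is $\chi^2$ concentration. For the lower bound, use the identity
$$|\varphi(a)-\varphi(b)|+|\varphi(-a)-\varphi(-b)|=|a-b|.$$
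By the sign symmetry of a Gaussian row, each neuron independently keeps a quarter of the previous normalized distance with probability at least $0.3$. Chernoff's bound makes the total failure probability $n^{O(1)}e^{-c\ell_L}$.

Thus, given the lower layers, $g_{ji}$ is a Gaussian process on the probes. Its variances are of order one, and its increments have standard deviation of order $\|x-x'\|/\sqrt d$. By (5.9), the feature vectors of two distinct centers also make an angle of at least $c$ in every layer.

**Step 2: at most one neuron flips on each edge.** Given the lower layers, a neuron flips on an edge with probability equal to the angle between its two input vectors divided by $\pi$. By (5.9) this is at most $Cr^{-3}$. Revealing rows in order of depth, two given neurons both flip with probability at most $Cr^{-6}$. There are $r^5$ edges and at most $N^2$ pairs of neurons, so a union bound applies.

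**Step 3: every weight is exposed.** Call a probe *$j$-readable* if $|S_j|\le|S_m|$ there for all $m<j$. We claim that for each entry $(i,i')$ of each $W_j$ there is an edge such that:

- neuron $(j,i)$ flips on it;
- both endpoints are $(j-1)$-readable and have $i'\in S_{j-1}$.

Put $u=\sqrt{\log r}$ and $b_m(x)=(|S_m(x)|-\ell_m/2)/\sqrt{\ell_m}$. Between any center and any probe of its star, every $g_{mi}$ and every $b_m$ changes by at most $C\sqrt\tau\,u$. For $g_{mi}$ this is the Gaussian tail bound. For $b_m$ it is Bernstein's inequality, since the neurons contribute independent symmetric terms, each nonzero with probability at most $C\tau$.

Fix the entry and suppose $j\ge2$. We choose a center in three rounds.

1. Reveal the layers below $j-1$. By the inequalities of Hoeffding and Markov, with probability $1-2Lr^{-2\tau}$ at least half of the centers have $b_m\ge-\sqrt\tau\,u$ for all $1\le m<j-1$. From these, form $\lfloor\sqrt{r/2}\rfloor$ disjoint groups of that same size.

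2. Reveal the rows of $W_{j-1}$ other than row $i'$, at first only up to independent random signs. By the angle bound in Step 1, the activation patterns of any two centers differ in at least $c\ell_{j-1}$ places. Now reveal the signs. By (5.8), each group contains, with probability $1-r^{-c}$, a center with $b_{j-1}\le-cu$ whatever row $i'$ is. By Markov's inequality, at least half of the groups do so with probability $1-2r^{-c}$.

3. Reveal row $i'$. By (5.8), with probability $1-r^{-c}$ one of the centers found in round 2 has $g_{j-1,i'}\ge cu$.

Choose $\tau$ so small that $(C+1)\sqrt\tau\le c/2$. Then neuron $i'$ is active on the whole star of the chosen center. On that star we also have $b_{j-1}\le-cu/2\le b_m$ for $1\le m<j-1$. The widths are non-increasing, and $q\mapsto q/2-(cu/2)\sqrt q$ is increasing for $q\ge\ell_L$. Hence every probe of the star is $(j-1)$-readable. For $j=1$, simply use the first star.

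The choice of star is independent of $w_{ji}$. Apply (5.8) to the increments of $g_{ji}$ from the center to the $r$ probes with $\theta=\tau$. With probability $1-2r^{-c}$, one increment exceeds $c\tau u$ and another is below $-c\tau u$. The value at the center has magnitude less than $c\tau u$ with probability $1-2r^{-c\tau^2}$. So $g_{ji}$ takes both signs on the star, and it flips on some edge.

For large $K$, a union bound over the at most $Ln^2$ weights proves the claim.

**Step 4: non-degeneracy.** Standard Gaussian bounds give $\|W_j\|_{\rm op}\le3$ and $\|v\|\le2$. Any two probes have at least four common active neurons in each layer. Indeed, their inputs to that layer make an angle of at most $2\pi/3$, so each neuron is active on both with probability at least $1/6$.

We also use an elementary fact. A standard Gaussian matrix with at most $n$ rows and columns has least singular value below $t$ with probability at most $n^2t$. To see this, pass to a square submatrix and consider the distance from each row to the span of the others. Union bounds over $n^{O(1)}$ events now give four properties.

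(i) *At every probe, all $|g_{ji}|\ge n^{-O(1)}$.* This is Gaussian anti-concentration.

(ii) *At every probe, all $|(\beta_j)_i|\ge n^{-O(1)}$.* Put $a_j=e_i$ and $a_m=D_mW_ma_{m-1}$ for $m>j$, so that $(\beta_j)_i=v\cdot a_L$. The vector $a_{m-1}$ is independent of $W_m$. So every entry of $W_ma_{m-1}$ has magnitude at least $n^{-O(1)}\|a_{m-1}\|$, and $D_m$ keeps at least one of them. The same bound applies to $v\cdot a_L$.

(iii) *At a $j$-readable probe, $\|J_j^\top y\|\ge n^{-O(1)}\|y\|$ for all $y$ supported on $S_j$.* We show by induction that $J_j$ has at least $q_j=\min_{m\le j}|S_m|$ singular values above $n^{-O(1)}$. Let $U$ contain the top $q_{j-1}$ left singular vectors of $J_{j-1}$. Then
$$J_jJ_j^\top\succeq n^{-O(1)}(D_jW_jU)(D_jW_jU)^\top.$$
Multiplying the rows of $W_j$ by independent random signs preserves their law. It makes $S_j$ a uniformly random set, independent of the original rows, and row signs do not affect singular values. So the nonzero rows of $D_jW_jU$ have the singular values of an $|S_j|\times q_{j-1}$ Gaussian matrix. This completes the induction. At a readable probe, $q_j=|S_j|$.

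(iv) *For an edge $(x,x')$, a probe $x^\circ$ and a neuron $(j,i)$, put*
$$\zeta=D_j(x')\beta_j(x')-D_j(x)\beta_j(x),\qquad \Omega=S_{j-1}(x)\cap S_{j-1}(x^\circ).$$
*Then $\|(W_j^\top y)_\Omega\|\ge n^{-O(1)}\|y\|$ for all $y\in\operatorname{span}(\zeta,e_i)$.*

To prove (iv), condition on all other layers. The vector $\zeta$ depends on $W_j$ only through $W_jh_{j-1}(x)$ and $W_jh_{j-1}(x')$. Since $|\Omega|\ge4$, there are two orthonormal vectors supported on $\Omega$ and orthogonal to both $h_{j-1}(x)$ and $h_{j-1}(x')$. Their images under $W_j$ are Gaussian and independent of $\zeta$. Pairing these images with an orthonormal basis of the span gives a $2\times2$ or $2\times1$ Gaussian matrix, and the elementary fact applies.

**Step 5: gradients.** Fix any constant $A$. Apply Lemma 1 to $\sigma^2n^{O(A)}$ source samples, with $H=n$ and $\pi$ uniform on the networks whose weights lie on a grid of mesh $n^{-O(A)}$ in $[-n,n]$. This gives an estimate $\widetilde f$ with $\mathbb E\|\widetilde f-f_S\|\le n^{-A}$.

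By (i), $f_S$ is linear within a radius $\varrho=n^{-O(1)}$ of every probe. The probes are independent of $(\widetilde f,f_S)$. For a standard Gaussian $x$ and $\|e\|\le1$, Cauchy–Schwarz gives
$$\mathbb E_x|(\widetilde f-f_S)(x+e)|\le2\|\widetilde f-f_S\|.$$
Take coordinate differences of $\widetilde f$ with step $\varrho$. By Markov's inequality, they give $\nabla f_S$ at all probes within $n^{O(1)-A}$.

**Step 6: decoding.** Suppose that $W_1,\dots,W_{j-1}$ and these gradients are known within $\epsilon$, a sufficiently small inverse power of $n$. By (i), the learner knows the active sets below layer $j$ exactly at every probe. It also knows $J_{j-1}$ within $C\epsilon$.

Call an edge $(x,x')$ *usable* if no neuron below layer $j$ flips on it and $x$ is $(j-1)$-readable. On a usable edge, (5.7) gives
$$\nabla f_S(x')-\nabla f_S(x)=J_{j-1}(x)^\top y,\qquad y=(W_j^\top\zeta)_{S_{j-1}(x)}.$$
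By (iii), least squares gives an estimate $\widehat y$ within $n^{O(1)}\epsilon$ of $y$.

If neuron $(j,i)$ flips on the edge, Step 2 shows that it is the only one. In that case $\zeta=\pm(\beta_j)_ie_i$, so $y$ is a multiple of $w_{ji}$ restricted to the active set.

The hint for neuron $(j,i)$ has two parts. The first is a usable edge on which it flips, which exists by Steps 2 and 3; call its first endpoint $x^\circ$. The second is the corresponding factor $\pm1/(\beta_j)_i$, rounded to a multiple of $\epsilon$. By (ii) there are $n^{O(1)}/\epsilon$ possible hints. The correct one gives $w_{ji}$ on $S_{j-1}(x^\circ)$ within $n^{O(1)}\epsilon$.

Now examine every usable edge. Accept it if, for some scalar $\alpha$ with $|\alpha|\le n^{O(1)}$, the vector $\alpha\widehat y$ agrees with this partial row on $\Omega$ within $n^{O(1)}\epsilon$. By (ii), the exponents can be chosen so that every usable edge on which $(j,i)$ flips is accepted.

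Conversely, every accepted edge satisfies
$$\|(W_j^\top(\alpha\zeta-e_i))_\Omega\|\le n^{O(1)}\epsilon.$$
By (iv), $\|\alpha\zeta-e_i\|\le n^{O(1)}\epsilon$. Therefore $\alpha\widehat y$ is within $n^{O(1)}\epsilon$ of $w_{ji}$ on all of $S_{j-1}(x)$. By Step 3, the accepted edges cover every coordinate. So $W_j$ is recovered within $n^{O(1)}\epsilon$.

None of these exponents depends on $\epsilon$. After $L$ layers the error is $n^{O(1)-A}$, which is below $n^{-3}$ for a large constant $A$. The hints for all neurons together take at most $n^{CN}$ values. Running the decoder on each of them, with an arbitrary output whenever it fails, gives the required list. ∎
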